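\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\cond}{cond}

\begin{document}
\title{Exact Nullspace Property and Sharp Bounds for Enlarging the Minimum Frame Angle by Invertible Linear Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Left multiplication by an invertible operator preserves the linear system defined by a frame, but it may lower the coherence $\mu$, the cosine of the minimum frame angle. Sasmal, Theeda, Jampana and Sastry gave a nullspace condition that is sufficient for such a decrease. In this paper, we obtain a condition that is necessary and sufficient, for real and complex frames of every size. We then prove that the coherence can be lowered whenever it is attained by at most $\frac12(1+\mu^{-2})$ pairs of frame vectors. This threshold is exact for infinitely many numbers of pairs over $\C$ and asymptotically exact over $\R$. We also quantify the decrease: the coherence of every frame can be brought down to the mean of its $\lfloor\frac16(5+\mu^{-2})\rfloor$ largest absolute inner products, by an operator with an explicitly bounded condition number. The constant $\frac16$ is best possible.
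\end{abstract}

\section{Introduction}
Frames with well separated vectors are used in coding, communication and sparse approximation \cite{SH}. The separation is measured by the coherence $\mu(\Phi)$, the cosine of the smallest angle between two lines spanned by columns of the frame matrix $\Phi$. In compressed sensing, a smaller coherence certifies the recovery of vectors with more nonzero entries from the measurements $y=\Phi x$ \cite{Tropp}.

For invertible $G$, the system $Gy=G\Phi x$ has the same solutions as $y=\Phi x$, while $\mu(G\Phi)$ may be smaller than $\mu(\Phi)$. This has motivated many numerical methods for choosing a left multiplier \cite{Elad,DS,Li,LLL}.

Less is known about when a decrease is possible. In \cite{CP}, Chen and Peng showed that it is possible for almost every real overcomplete matrix. Their argument discards the matrices in which more than one pair of columns attains the coherence, although such ties are typical of structured and of optimized frames. In \cite{STJS}, Sasmal, Theeda, Jampana and Sastry allowed ties and derived a sufficient condition on the nullspace of a matrix built from $\Phi$. They optimize over operators that keep every frame vector at unit norm, and as a result their condition fails for almost every frame of $M\ge m(m+1)/2$ vectors in $\R^m$. Neither result characterizes the frames that can be improved or bounds the size of the decrease.

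In this work, we ask exactly which frames can be improved, and how large a decrease can be guaranteed. Call a pair of frame vectors \emph{extremal} if it attains the coherence $\mu$. Our contributions, which hold over $\R$ and $\C$, are as follows:
\begin{itemize}
\item We show that the coherence can be lowered if and only if a matrix with one column per extremal pair has no nonzero nonnegative null vector (Theorem~\ref{thm:exact}). This contains the main theorem of \cite{STJS}.
\item We show that the coherence can be lowered whenever there are at most $\frac12(1+\mu^{-2})$ extremal pairs, and that this threshold is sharp (Theorems~\ref{thm:count} and~\ref{thm:countsharp}).
\item We bound the achievable coherence of an arbitrary frame, together with the condition number of the operator. The leading constant in the coherence bound is optimal (Theorems~\ref{thm:quant} and~\ref{thm:six}).
\end{itemize}

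\section{Basics of Frame Theory}
\subsection{Frames and Coherence}
Let $\F$ be $\R$ or $\C$. A unit norm frame for $\F^m$ is a matrix $\Phi=[\phi_1\ \cdots\ \phi_M]$ of rank $m$ with unit columns. We write $g_{ij}=\phi_i^*\phi_j$ and, for $\nu\ge0$,
\[
\mu(\Phi)=\max_{i<j}|g_{ij}|,\qquad
\Lambda_\nu(\Phi)=\sum_{i<j}\big(|g_{ij}|-\nu\big)_+ ,
\]
where $x_+=\max(x,0)$. For $G\Phi$, both quantities are computed after normalizing the columns. Basis pursuit and orthogonal matching pursuit recover every $k$-sparse vector when \cite{Tropp}
\begin{equation}\label{eq:sparse}
k<\tfrac12\big(1+\mu(\Phi)^{-1}\big).
\end{equation}

We call $\Phi$ \emph{improvable} if $\mu(G\Phi)<\mu(\Phi)$ for some invertible $G\in\F^{m\times m}$, and \emph{unimprovable} otherwise. Frames of coherence $0$ or $1$ are unimprovable, so throughout the paper $\Phi$ is a unit norm frame with $0<\mu=\mu(\Phi)<1$. Let
\[
D=D(\Phi)=\{(i,j): i<j,\ |g_{ij}|=\mu\}
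\]
be the set of extremal pairs. For $(i,j)\in D$, put $\sigma_{ij}=g_{ij}/\mu$ and
\begin{equation}\label{eq:B}
B_{ij}=\sigma_{ij}\phi_i\phi_j^*+\overline{\sigma}_{ij}\phi_j\phi_i^*
-\mu(\phi_i\phi_i^*+\phi_j\phi_j^*).
\end{equation}
Two unit vectors with inner product $\gamma\in(0,1)$ can be written as
\begin{equation}\label{eq:bis}
c_\gamma u\pm s_\gamma v,\qquad
c_\gamma=\sqrt{\tfrac{1+\gamma}{2}},\quad s_\gamma=\sqrt{\tfrac{1-\gamma}{2}},
\end{equation}
where the orthonormal vectors $u,v$ are their normalized sum and difference. We abbreviate $c=c_\mu$ and $s=s_\mu$.

\subsection{Known Results}
In this notation, the main theorem of \cite{STJS} reads as follows.

\begin{theorem}[\cite{STJS}]\label{thm:old}
Let $\F=\R$. Then $\Phi$ is improvable if there are no real numbers $r_i,r_{ij}$ with $\sum_i r_i=-\mu$, $\sum_D r_{ij}=1$ and
\[
\sum_{i=1}^M r_i\phi_i\phi_i^T+\sum_{(i,j)\in D}r_{ij}\sigma_{ij}
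\frac{\phi_i\phi_j^T+\phi_j\phi_i^T}{2}=0 .
\]
\end{theorem}

We use three classical facts.
\begin{itemize}
\item \emph{Welch bound} \cite{Welch,SH}. If $n$ unit vectors span a space of dimension $r$ and have pairwise inner products of modulus at most $\mu$, then $n/r\le1+(n-1)\mu^2$. Equality forces all these moduli to equal $\mu$.
\item \emph{Tur\'an's theorem} \cite{AS}. A graph with $n$ vertices and $N$ edges has an independent set of size at least $n^2/(n+2N)$.
\item \emph{Paley matrices} \cite{Paley}. Let $q$ be an odd prime power and $\chi$ the quadratic character of $\mathrm{GF}(q)$. Define $C_q$, indexed by $\{\infty\}\cup\mathrm{GF}(q)$, to have entries $\chi(x-y)$ at $(x,y)$, $1$ at $(\infty,y)$, $\chi(-1)$ at $(x,\infty)$ and $0$ at $(\infty,\infty)$. Then $C_qC_q^T=qI$. The matrix is symmetric if $q\equiv1\pmod 4$ and skew-symmetric otherwise.
\end{itemize}

\section{Main Results}
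In this section, we first characterize the improvable frames. We then turn to the number of extremal pairs and to the size of the decrease.

\subsection{The Exact Nullspace Property}
For $t>0$, let $\mathcal K_t$ be the convex hull of the matrices
\[
B_t(x,y)=xy^*+yx^*-t(xx^*+yy^*),
\]
where $x\in\F\phi_i$ and $y\in\F\phi_j$ for some $i<j$, and $\|x\|^2+\|y\|^2=1$. The set $\mathcal K_t$ is compact.

\begin{theorem}\label{thm:exact}
For $t>0$, there is an invertible $G$ with $\mu(G\Phi)<t$ if and only if $\mathcal K_t$ contains no positive semidefinite matrix. Moreover, the following are equivalent.
\begin{enumerate}[(i)]
\item $\Phi$ is improvable.
\item There are operators $G$ arbitrarily close to $I$ with $\mu(G\Phi)<\mu$.
\item The nullspace of the $m^2\times|D|$ matrix with columns $\mathrm{vec}(B_{ij})$, $(i,j)\in D$, contains no nonzero vector with nonnegative entries.
\end{enumerate}
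\end{theorem}

\begin{proof}
Let $G$ be invertible and $X=G^*G$. The absolute normalized inner product of $G\phi_i$ and $G\phi_j$ is the maximum of
\[
\frac{2\re(x^*Xy)}{x^*Xx+y^*Xy}
\]
over $x\in\F\phi_i$, $y\in\F\phi_j$, not both zero. Hence
\begin{equation}\label{eq:lin}
\mu(G\Phi)<t\iff\max_{B\in\mathcal K_t}\Tr(XB)<0 .
\end{equation}
The minimax theorem for a bilinear function on compact convex sets gives
\[
\min_{X\succeq0,\ \Tr X=1}\ \max_{B\in\mathcal K_t}\Tr(XB)
=\max_{B\in\mathcal K_t}\lambda_{\min}(B).
\]
By continuity, the left side is negative if and only if the inner maximum is negative at some positive definite $X$. This proves the first assertion.

Now take $t=\mu$. We have
\[
\Tr B_\mu(x,y)=2\re(x^*y)-\mu\le0 .
\]
Equality holds exactly when $(i,j)\in D$, $\|x\|^2=\|y\|^2=\frac12$ and $x^*y=\mu/2$, and then $B_\mu(x,y)=B_{ij}/2$. A positive semidefinite member of $\mathcal K_\mu$ therefore has trace zero. It is thus the zero matrix, and it is a convex combination of the matrices $B_{ij}/2$. Since these matrices all belong to $\mathcal K_\mu$, (i) and (iii) are equivalent.

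Finally, if $X\succ0$ satisfies \eqref{eq:lin} with $t=\mu$, then so does $I+\varepsilon X$ for every $\varepsilon>0$, because $\Tr B\le0$ on $\mathcal K_\mu$. Taking $G=(I+\varepsilon X)^{1/2}$ shows that (i) implies (ii). The converse is immediate.
\end{proof}

Condition (iii) is a linear feasibility problem. Applying the theorem to equivalent frames shows that every local minimum of $G\mapsto\mu(G\Phi)$ on the invertible matrices is global. The infimum can be found by bisection, since $\mu(G\Phi)\le t$ is equivalent to the linear matrix inequalities
\begin{equation}\label{eq:lmi}
\begin{pmatrix}t\,\phi_i^*X\phi_i&\phi_i^*X\phi_j\\
\phi_j^*X\phi_i&t\,\phi_j^*X\phi_j\end{pmatrix}\succeq0,\qquad i<j .
\end{equation}
The use of $X=G^*G$ and duality follows \cite{STJS}. The additional observation is that the sublevel sets stay convex when the unit norm constraints are dropped. Quasiconvexity of this kind has been used for M\"obius transformations \cite{BE} and for condition numbers \cite{Qu}, and (iii) is analogous to John's condition on contact points \cite{John}.

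Theorem~\ref{thm:old} follows from Theorem~\ref{thm:exact}. Indeed, if $\Phi$ is unimprovable, take $w\ge0$ with $\sum w_{ij}=1$ and $\sum w_{ij}B_{ij}=0$. Put $r_{ij}=w_{ij}$, and let $r_i$ be $-\mu/2$ times the total weight of the pairs containing $i$. These numbers solve the system in Theorem~\ref{thm:old}.

On the other hand, suppose that the matrices $\phi_i\phi_i^T$ span the symmetric matrices, as they do for almost every real frame with $M\ge m(m+1)/2$. Then any $r_{ij}$ with sum $1$ can be completed to a solution of the matrix equation, and taking traces gives $\sum r_i=-\mu$. Theorem~\ref{thm:old} applies to no such frame.

\subsection{The Number of Extremal Pairs}
Condition (iii) can often be verified by counting alone. The proof adapts the argument behind Cvetkovi\'c's inertia bound for independent sets \cite{Cv}.

\begin{theorem}\label{thm:count}
The frame $\Phi$ is improvable whenever
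\begin{equation}\label{eq:count}
|D|\le\frac12\Big(1+\frac1{\mu^2}\Big).
\end{equation}
\end{theorem}

\begin{proof}
Suppose that $\Phi$ is unimprovable. By Theorem~\ref{thm:exact}, $\sum_D w_{ij}B_{ij}=0$ for some nonzero $w\ge0$. Consider the graph whose edges are the $N\le|D|$ pairs with $w_{ij}>0$ and whose vertex set $V$ consists of their endpoints. Put $n=|V|$, so that $2\le n\le2N$. Let $\Phi_V$ be the corresponding submatrix of $\Phi$, and let $r$ be its rank.

Define a Hermitian matrix $\Omega$, indexed by $V$, as follows. For an edge $(i,j)$, put $\Omega_{ij}=w_{ij}\sigma_{ij}$ and $\Omega_{ji}=\overline{\Omega}_{ij}$. The other off-diagonal entries are zero, and $\Omega_{ii}$ is $-\mu$ times the total weight of the edges at $i$. Then
\[
\Phi_V\Omega\Phi_V^*=\sum_D w_{ij}B_{ij}=0 .
\]
Thus the form $z^*\Omega z$ vanishes on the range of $\Phi_V^*$, which has dimension $r$. If $Z\subseteq V$ is an independent set, the submatrix of $\Omega$ on $Z$ is diagonal with negative entries, so the form is negative definite on the vectors supported in $Z$. These two subspaces meet only in $0$, whence $r+|Z|\le n$.

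Tur\'an's theorem now gives $r\le 2Nn/(n+2N)$. Together with the Welch bound, this yields
\begin{equation}\label{eq:TW}
1+\frac{n}{2N}\le\frac nr\le1+(n-1)\mu^2 .
\end{equation}
Consequently,
\[
\frac1{\mu^2}\le2N-\frac{2N}{n}\le2N-1\le2|D|-1 .
\]
If \eqref{eq:count} holds, all these inequalities are equalities. Then $N=|D|$, $n=2N$, and equality holds in the Welch bound in \eqref{eq:TW}. So all $N(2N-1)$ pairs in $V$ are extremal. As $|D|=N$, this forces $N=1$ and hence $\mu=1$, a contradiction.
\end{proof}

Equivalently, a frame with $N$ extremal pairs is improvable when $\mu\le1/\sqrt{2N-1}$. The next theorem shows that this is sharp.

\begin{theorem}\label{thm:countsharp}
\leavevmode
\begin{enumerate}[(a)]
\item Let $\F=\C$ and let $N-1$ be an odd prime power, or let $\F=\R$ and $N=3$. For every $\mu$ with $1/\sqrt{2N-1}<\mu<1$, there is an unimprovable frame for $\F^N$ with coherence $\mu$ and exactly $N$ extremal pairs.
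\item Over either field, the least number of extremal pairs in an unimprovable frame of coherence $\mu$, taken over all dimensions, is $(\frac12+o(1))\mu^{-2}$ as $\mu\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $R\in\F^{N\times N}$ be unitary with zero diagonal, and suppose that all entries of $R+R^*$ and $R-R^*$ have modulus at most $\rho$. Let $u_1,\dots,u_N$ be the standard basis, and put
\[
v_k=Ru_k,\qquad \phi_k^\pm=cu_k\pm sv_k .
\]
Since $u_k^*v_k=0$, these $2N$ vectors form a unit norm frame with $(\phi_k^+)^*\phi_k^-=\mu$. For $k\ne l$, the inner products are $cs(\pm R_{kl}\pm\overline{R}_{lk})$, of modulus at most $\frac12\rho\sqrt{1-\mu^2}$. This is less than $\mu$ provided that
\begin{equation}\label{eq:rho}
\mu^{-2}<1+4\rho^{-2}.
\end{equation}
In that case, the extremal pairs are the $N$ pairs $\{\phi_k^+,\phi_k^-\}$. Their matrices \eqref{eq:B} are $(1-\mu^2)(u_ku_k^*-v_kv_k^*)$, which sum to zero. By Theorem~\ref{thm:exact}, the frame is unimprovable.

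(a) Over $\C$, take $R=e^{\mathrm i\pi/4}C_{N-1}/\sqrt{N-1}$. Over $\R$ with $N=3$, take a cyclic permutation matrix. In both cases $\rho^2=2/(N-1)$, and \eqref{eq:rho} reads $\mu^{-2}<2N-1$.

(b) The lower bound is Theorem~\ref{thm:count}. For the upper bound, let $p\equiv3$ and $q\equiv1\pmod4$ be the least primes in these classes that exceed $1/(2\mu)$. Let $P$ be the signed permutation matrix with $Pe_\infty=-e_\infty$ and $Pe_x=e_{-x}$ for $x\in\mathrm{GF}(p)$. Then $P=P^T=P^{-1}$ and $PC_p=-C_pP$. Put
\[
S_1=PC_p\otimes\begin{pmatrix}1&1\\1&-1\end{pmatrix},\quad
S_2=C_p\otimes\begin{pmatrix}1&-1\\-1&-1\end{pmatrix}.
\]
The left factors anticommute and so do the right factors, so $S_1S_2=S_2S_1$. Also $S_1^T=S_1$, $S_2^T=-S_2$ and $S_1^2=-S_2^2=2pI$. Therefore
\[
R=\frac{(S_1+S_2)\otimes C_q}{2\sqrt{pq}}
\]
is real orthogonal with zero diagonal. The matrices $R\pm R^T$ are $S_1\otimes C_q/\sqrt{pq}$ and $S_2\otimes C_q/\sqrt{pq}$. We may thus take $\rho=1/\sqrt{pq}$ over either field, and \eqref{eq:rho} holds. By the prime number theorem for arithmetic progressions, $N=2(p+1)(q+1)=(\frac12+o(1))\mu^{-2}$.
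\end{proof}

At the excluded endpoint $\mu=1/\sqrt{2N-1}$, the frames in (a) become equiangular tight frames of size $N\times2N$, of the kind obtained by the doubling construction of Fallon and Iverson \cite{FI}. The anticommuting pair $PC_p$, $C_p$ is borrowed from the construction of amicable Hadamard matrices \cite{GS}.

\subsection{The Size of the Decrease}
We write $\cond(G)$ for the ratio of the largest to the smallest singular value of $G$.

\begin{theorem}\label{thm:quant}
For every $\nu\ge0$, there is an invertible $G$ such that
\begin{align}
\mu(G\Phi)&\le\nu+\frac{6\mu^2}{1+5\mu^2}\,\Lambda_\nu(\Phi),\label{eq:q1}\\
\cond(G)&\le\exp\Big(\frac{3\Lambda_\nu(\Phi)}{2(1+5\mu^2)}\Big).\label{eq:q2}
\end{align}
\end{theorem}

The proof uses a rank two deformation that opens one extremal pair and disturbs the other large inner products only slightly. For Hermitian $H$, put $h_k=\phi_k^*H\phi_k$. For a pair $f=(k,l)$ with $g_f\ne0$, the absolute normalized inner product of the corresponding columns of $\exp(-\varepsilon H/2)\Phi$ has derivative
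\begin{equation}\label{eq:d}
d_f(H)=-\frac{\re(\overline{g}_{kl}\,\phi_k^*H\phi_l)}{|g_{kl}|}
+\frac{h_k+h_l}{2}|g_{kl}|
\end{equation}
at $\varepsilon=0$. This is linear in $H$. Call a set $F$ of pairs \emph{leading} if $g_f\ne0$ on $F$ and $|g_f|\ge|g_{f'}|$ whenever $f\in F$ and $f'\notin F$.

\begin{lemma}\label{lem:move}
For each $e\in D$, there is a Hermitian $H_e$ with $0\preceq H_e\preceq3I$ such that $d_e(H_e)=-(1-\mu^2)$ and
\[
\sum_{f\in F\setminus\{e\}}d_f(H_e)\le6\mu^2(|F|-1)
\]
for every leading set $F$ containing $e$.
\end{lemma}

\begin{proof}
After relabeling and multiplying a vector by a unimodular scalar, we have $e=(1,2)$, $\phi_1=cu+sv$ and $\phi_2=cu-sv$. Put
\[
H=H_e=3uu^*+vv^* .
\]
Any pair $f$ with $|g_f|=\gamma>0$ has, up to a phase, the form $c_\gamma u'\pm s_\gamma v'$ of \eqref{eq:bis}. Substitution in \eqref{eq:d} gives
\[
d_f(H)=\tfrac12(1-\gamma^2)\big((v')^*Hv'-(u')^*Hu'\big).
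\]
Hence $d_e(H)=-(1-\mu^2)$, and $d_f(H)\le\frac32$ for all $f$. This proves the lemma for $\mu\ge\frac12$.

Let $\mu<\frac12$, so that $1/(1-\mu)\le3/(1+\mu)$. For $k\ge3$, the parallelogram law gives
\[
h_k=\frac{3|g_{1k}+g_{2k}|^2}{2(1+\mu)}+\frac{|g_{1k}-g_{2k}|^2}{2(1-\mu)}
\le\frac{6\mu^2}{1+\mu}.
\]
For a pair with $k,l\ge3$, the Cauchy--Schwarz inequality then yields
\[
d_{kl}(H)\le\sqrt{h_kh_l}+\tfrac12\mu(h_k+h_l)\le6\mu^2 .
\]
For the remaining pairs, note that $H\phi_1=2\phi_1+\phi_2$ and $h_1=2+\mu$. Since $h_k\le3\mu$, \eqref{eq:d} gives
\begin{align*}
d_{1k}(H)&\le-2|g_{1k}|+|g_{2k}|+\tfrac12(2+\mu+h_k)|g_{1k}|\\
&\le|g_{2k}|-|g_{1k}|+2\mu^2,
\end{align*}
and the same holds with $1$ and $2$ exchanged. If $F$ contains both $(1,k)$ and $(2,k)$, they contribute at most $4\mu^2$ in total. If $F$ contains just one of them, its modulus is at least that of the other, so it contributes at most $2\mu^2$. Summing these bounds proves the lemma.
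\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quant}]
Assume first that $\nu>0$, and put $\Lambda=\Lambda_\nu(\Phi)$, $a=6\mu^2$ and $b_0=1+5\mu^2$. If $\nu+a\Lambda/b_0\ge\mu$, take $G=I$. Otherwise, fix $b\in(0,b_0)$ with
\begin{equation}\label{eq:b}
\nu+a\Lambda/b<\mu .
\end{equation}
Let $\mathcal S$ be the set of all $(G,\tau)$ with $\tau\ge0$ such that
\begin{enumerate}[(1)]
\item the singular values of $G$ lie in $[\exp(-3\tau/2),1]$;
\item $\Lambda_{\nu+a\tau}(G\Phi)\le\Lambda-b\tau$;
\item $\mu(G\Phi)\le\mu$.
\end{enumerate}
This set contains $(I,0)$. The second condition forces $\tau\le\Lambda/b$, so $\mathcal S$ is compact. Choose $(G,\tau)\in\mathcal S$ with $\tau$ maximal. Let $\Phi'$ be $G\Phi$ with normalized columns, and put $\mu'=\mu(\Phi')$ and $\lambda=\nu+a\tau$. We claim that $\mu'\le\lambda$.

Suppose that $\mu'>\lambda$. From here on, $g_f$, $d_f$ and $H_e$ refer to $\Phi'$. Put $N=|D(\Phi')|$ and
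\[
H=\frac1N\sum_{e\in D(\Phi')}H_e,\qquad G_\varepsilon=\exp(-\varepsilon H/2)\,G .
\]
We show that $(G_\varepsilon,\tau+\varepsilon)\in\mathcal S$ for small $\varepsilon>0$. The first condition holds because $0\preceq H\preceq3I$.

For the second condition, the right derivative of $\Lambda_{\lambda+a\varepsilon}(G_\varepsilon\Phi)$ at $\varepsilon=0$ equals $\sum_{f\in F}(d_f(H)-a)$, where
\[
F=\{f:|g_f|>\lambda\}\cup\{f:|g_f|=\lambda,\ d_f(H)>a\}.
\]
Since $0<\lambda<\mu'$, the set $F$ is leading and contains $D(\Phi')$. As $\mu'\le\mu$, Lemma~\ref{lem:move} gives, for each $e\in D(\Phi')$,
\[
\sum_{f\in F}\big(d_f(H_e)-a\big)\le-\big(1-(\mu')^2\big)-a\le-b_0 .
\]
Averaging over $e$, the right derivative is at most $-b_0<-b$. The second condition therefore holds for small $\varepsilon$.

The third condition follows from continuity if $\mu'<\mu$. If $\mu'=\mu$, then the second condition at $(G,\tau)$ and \eqref{eq:b} give
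\[
N(\mu-\lambda)\le\Lambda-b\tau<\frac ba(\mu-\nu)-b\tau=\frac ba(\mu-\lambda),
\]
so $aN<b_0$. For distinct $e,f\in D(\Phi')$, the set $\{e,f\}$ is leading, so $d_f(H_e)\le a$. Thus every $f\in D(\Phi')$ satisfies
\[
N\,d_f(H)\le-(1-\mu^2)+(N-1)a=aN-b_0<0 .
\]
The extremal inner products decrease in modulus, and the others stay below $\mu$ by continuity. So the third condition holds as well, contradicting the maximality of $\tau$.

Hence $\mu(G\Phi)\le\nu+a\Lambda/b$, and the singular values of $G$ lie in $[\exp(-3\Lambda/(2b)),1]$. Letting $b\uparrow b_0$ and passing to a convergent subsequence of these operators proves the theorem for $\nu>0$. The case $\nu=0$ follows in the same way by letting $\nu\downarrow0$.
\end{proof}

Such an operator can be found from a single semidefinite feasibility problem, namely \eqref{eq:lmi} together with upper and lower bounds on the eigenvalues of $X$. The theorem has the following consequence.

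\begin{corollary}\label{cor:mean}
Let $\gamma_1\ge\gamma_2\ge\cdots$ be the numbers $|g_{ij}|$, $i<j$, followed by zeros. For every positive integer $L\le\frac16(5+\mu^{-2})$, there is an invertible $G$ with
\[
\mu(G\Phi)\le\frac{\gamma_1+\cdots+\gamma_L}{L}.
\]
\end{corollary}

\begin{proof}
Take $\nu=\gamma_L$ in \eqref{eq:q1}. Then $\Lambda_\nu(\Phi)=\sum_{l\le L}(\gamma_l-\gamma_L)$, and $6\mu^2/(1+5\mu^2)\le1/L$.
\end{proof}

Theorem~\ref{thm:count} might suggest that $L$ can be as large as $\frac12\mu^{-2}$. The next theorem shows that $(\frac16+o(1))\mu^{-2}$ is the true limit.

\begin{theorem}\label{thm:six}
Let $0<K<6$. For every sufficiently small $\mu$, there is a real unit norm frame $\Phi$ of coherence $\mu$ in which exactly one pair has $|g_{ij}|>\nu:=\mu-\mu^2$, and
\[
\mu(G\Phi)>\nu+K\mu^2\Lambda_\nu(\Phi)
\]
for every real or complex invertible $G$.
\end{theorem}

\begin{proof}
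Let $n$ be even and let $\xi_0,\dots,\xi_n\in\R^n$ be the unit vertices of a regular simplex. Their pairwise inner products are $-1/n$, their mean is $0$, and the mean of $\xi_k\xi_k^T$ is $I/n$. Let $J$ be a skew-symmetric orthogonal matrix, let $Q,Q'$ be independent Haar orthogonal matrices, and put
\[
\eta_k=QJQ^T\xi_k,\qquad\zeta_k=Q'\xi_k .
\]
These are two more regular simplices. Each $\eta_k$ is uniform on the unit sphere of $\xi_k^\perp$, and each $\zeta_k$ is uniform on the unit sphere and independent of $Q$. A uniform unit vector $z\in\R^d$ satisfies $\Pr(|z^Tx|\ge\varepsilon)\le2\exp(-d\varepsilon^2/2)$ when $\|x\|\le1$ \cite{Ball}. By a union bound, for $n$ large we can fix $Q,Q'$ so that any two of these $3(n+1)$ vectors have an inner product of modulus at most $\mu^2$.

Work in $\R u\oplus\R v\oplus\R^n$, with $u,v$ orthonormal and orthogonal to $\R^n$. Put $\alpha=\nu^2/c^2$ and $\beta=\nu^2/s^2$. Both equal $(2+o(1))\mu^2$ as $\mu\to0$. Let $\Phi$ consist of the unit vectors
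\begin{align*}
\phi^\pm&=cu\pm sv,\\
x_k^\pm&=\sqrt\alpha\,u+\sqrt{\tfrac{1-\nu}{2}-\alpha}\;\xi_k\pm\sqrt{\tfrac{1+\nu}{2}}\;\eta_k,\\
y_k&=\sqrt\beta\,v+\sqrt{1-\beta}\;\zeta_k,\qquad 0\le k\le n .
\end{align*}
The pair $\phi^\pm$ has inner product $\mu$, and each pair $x_k^\pm$ has inner product $-\nu$. The vector $\phi^\pm$ has inner product $\nu$ with every $x_k^+$ and $x_k^-$, and $\pm\nu$ with every $y_k$. All other inner products are $O(\mu^2)$. For small $\mu$, only one pair exceeds $\nu$ in modulus, and $\Lambda_\nu(\Phi)=\delta$, where $\delta=\mu-\nu$.

Suppose that $\mu(G\Phi)\le t:=\nu+K\mu^2\delta$. Let $X=\re(G^*G)$, scaled so that its block on $\R^n$ has trace $n$. Put $U=u^TXu>0$ and $V=v^TXv>0$. Any two distinct frame vectors $z,w$ satisfy
\begin{equation}\label{eq:am}
\pm2z^TXw\le t\,(z^TXz+w^TXw).
\end{equation}
For the pair $\phi^\pm$, this gives $c^2U-s^2V\le t(c^2U+s^2V)$, that is,
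\begin{equation}\label{eq:s1}
\frac UV\le1-\frac{2(\mu-t)}{(1+\mu)(1-t)}=1-(2+o(1))\delta .
\end{equation}
Next, apply \eqref{eq:am} with the minus sign to the pairs $x_k^\pm$ and average over $k$. We obtain $\nu+\alpha(1-U)\le t\,(1-\alpha(1-U))$, that is,
\begin{equation}\label{eq:s2}
1-U\le\frac{t-\nu}{\alpha(1+t)}=\Big(\frac K2+o(1)\Big)\delta .
\end{equation}
Since $1/V=(U/V)/U$, \eqref{eq:s1} and \eqref{eq:s2} imply
\begin{equation}\label{eq:s3}
\frac1V-1\le\Big(\frac K2-2+o(1)\Big)\delta .
\end{equation}
Finally, apply \eqref{eq:am} with the sign $\pm$ to the pairs $(\phi^\pm,y_k)$, and average over $k$ and both signs. This gives
\[
2\nu V\le t\,(c^2U+s^2V+\beta V+1-\beta).
\]
Dividing by $tV$ and subtracting $2$, we get
\[
-\frac{2(t-\nu)}{t}\le c^2\Big(\frac UV-1\Big)+(1-\beta)\Big(\frac1V-1\Big).
\]
The left side is $o(\delta)$. By \eqref{eq:s1} and \eqref{eq:s3}, the right side is at most $(\frac K2-3+o(1))\delta$. The error terms depend only on $\mu$ and $K$. As $K<6$, this is a contradiction for all sufficiently small $\mu$.
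\end{proof}

\section{Numerical Observations}
In this section, we evaluate the results on examples. All values come from the formulas above, and no simulation is involved.

Consider the frame $\phi_{1,2}=(1,\pm1)^T/\sqrt2$, $\phi_3=(0,1)^T$, with $\mu=1/\sqrt2$. It has two extremal pairs and the matrices $\phi_i\phi_i^T$ span the symmetric matrices, so neither \cite{CP} nor Theorem~\ref{thm:old} applies. Here
\[
B_{13}=\frac1{2\sqrt2}\begin{pmatrix}-1&1\\1&1\end{pmatrix},\quad
B_{23}=\frac1{2\sqrt2}\begin{pmatrix}-1&-1\\-1&1\end{pmatrix}
\]
are linearly independent, so the frame is improvable. Indeed, $G=\mathrm{diag}(\sqrt3,1)$ gives coherence $1/2$. If $\phi_4=(1,0)^T$ is added, then $B_{24}=-B_{13}$, and the frame becomes unimprovable.

In \cite[Table I]{STJS}, the coherence of Gaussian matrices of sizes $10\times60$ and $10\times70$ is reported as unchanged. At these sizes, an operator preserving the norms of all frame vectors is almost surely orthogonal. Without that constraint, Theorem~\ref{thm:quant} with $\nu=\gamma_2$ guarantees a decrease of at least
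\[
\frac{1-\mu^2}{1+5\mu^2}(\gamma_1-\gamma_2),
\]
which is almost surely positive. This is a quantitative form of the result of \cite{CP}.

Table~\ref{tab} lists the thresholds of Theorem~\ref{thm:count} and Corollary~\ref{cor:mean}. It also gives the number of extremal pairs of the regular simplex in dimension $1/\mu$, which is unimprovable by the Welch bound.

\begin{table}[h]
\caption{Thresholds for several values of the coherence.}\label{tab}
\centering
\begin{tabular}{|c|c|c|c|}\hline
$\mu$ & largest $|D|$ in \eqref{eq:count} & $|D|$ of the simplex & largest $L$\\ \hline
$0.5$ & 2 & 3 & 1\\ \hline
$0.2$ & 13 & 15 & 5\\ \hline
$0.1$ & 50 & 55 & 17\\ \hline
$0.05$ & 200 & 210 & 67\\ \hline
$0.01$ & 5000 & 5050 & 1667\\ \hline
\end{tabular}
\end{table}

As a last example, suppose that $\mu=0.1$ and that at most five pairs have $|g_{ij}|>0.05$. Whatever the size of the frame, Theorem~\ref{thm:quant} provides $G$ with $\mu(G\Phi)<0.0643$ and $\cond(G)<1.43$. The sparsity certified by \eqref{eq:sparse} rises from $5$ to at least $8$.

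\section{Concluding Remarks}
We have characterized the frames whose minimum angle can be enlarged by an invertible operator: the only obstruction is a nonnegative linear relation among the matrices $B_{ij}$. Such a relation requires more than $\frac12(1+\mu^{-2})$ extremal pairs. Moreover, the coherence can always be reduced to the mean of about $\frac16\mu^{-2}$ of the largest absolute inner products. Both leading constants are optimal. We have not determined the exact threshold for every number of extremal pairs, the best coefficient in \eqref{eq:q1} at a fixed $\mu$, or whether \eqref{eq:q2} is sharp.

\end{document}
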